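# Which Functions Are Correlation Integrals of Submanifolds in $\mathbb{R}^d$?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the possible correlation integrals of a closed $m$-dimensional submanifold with a smooth positive density, at scales below its shortest double normal. Suppose $F(0)=0$, $F(1)<1$, and $F'(s)/s^{m-1}$ is a smooth positive function of $s^2$ on $[0,1]$. Then every closed connected $m$-manifold has a smooth embedding in some $\mathbb{R}^d$ and a smooth positive density whose correlation integral equals $F$ on $[0,1]$. In particular, curvature and density can cancel exactly, so that the U-statistic of Hein and Audibert is unbiased on a whole interval of bandwidths. At small scales, exact cancellation can be achieved arbitrarily close to any given closed submanifold of codimension at least two, in uniform distance for the embedding and total variation for the measure.

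## 1. Introduction

Many estimators of intrinsic dimension depend on the distribution of the data mainly through its correlation integral
$$C(s)=\Pr(\|X-Y\|\le s),$$
where $X,Y$ are independent samples. Grassberger and Procaccia (1983) fit a line to $\log C$ against $\log s$. Hein and Audibert (2005) use a kernel version $U_{n,h}$ with bandwidth $h$. For a closed submanifold $M$ with density $p$, their Proposition 1 gives
$$\mathbb E\,U_{n,h}=C_1\int_M p^2+\frac{C_2h^2}{4}\int_M\Big[\big(\tfrac12\|H\|^2-R\big)p^2-2\|\nabla p\|^2\Big]+O(h^3).\tag{1}$$
Here $H$ is the trace of the second fundamental form, $R$ is the scalar curvature, and $C_1,C_2>0$ are kernel constants. In their Section 4.4 they suggest that curvature and density compensate each other in one of their experiments. This raises two questions. Can the compensation be exact? And does $C$ obey further laws that could be added to (1)?

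Most earlier work goes from the manifold to the function. The form of $C$ near zero is known from the study of Riesz energies (Fuller & Vemuri, 2015; O'Hara & Solanes, 2018). Grillet and Souto (2022) bound its logarithmic slope for the uniform measure in terms of the reach.

In the opposite direction, the known results mainly concern uniqueness. O'Hara (2017) shows that circles, and round spheres in $\mathbb{R}^3$, are determined by their uniform distance distributions. Mémoli and Needham (2022) construct non-congruent curves and surfaces with equal distance distributions. Aldous et al. (2024) pose the existence problem for abstract metric measure spaces and give partial answers. The classical closed examples with an exact power law are homogeneous, such as the round 2-sphere and the complex projective spaces. We know of no earlier result that prescribes the correlation integral of a smooth closed submanifold on an interval.

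We solve this existence problem below the shortest double normal, on every closed connected manifold. The known necessary conditions turn out to be sufficient, and the interval on which $C$ is prescribed may contain all but an arbitrarily small fraction of the pairs. So the compensation can be exact, and there is no further law on this range.

The difficulty is exactness near $s=0$. On a flat piece, a mean-zero change of a constant density adds an autocorrelation to $C'$, which has a nonnegative Fourier transform. We construct a smooth curve whose bending contributes the opposite sign at every frequency, with a margin decaying as slowly as we need. A density then fills the remaining gap exactly.

## 2. Theoretical Background

**Assumption 1**
- *$M$ is a closed connected smooth manifold of dimension $m\ge1$, and $i:M\to\mathbb{R}^d$ is a smooth embedding.*
- *$P$ is a probability measure on $M$ with a strictly positive density $p\in C^\infty(M)$.*

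A measure is called smooth if it has smooth densities in charts. This does not depend on $i$. Put $D(x,y)=\|i(x)-i(y)\|^2$. A *double normal* is a critical point of $D$ with $x\ne y$, and its length is $\sqrt{D(x,y)}$. On a closed submanifold these lengths are bounded away from zero.

Given a function $D$ and a measure $\mu$, suppose that the image of $\mu\otimes\mu$ under $D$ equals $u^{m/2-1}g(u)\,du$ on $[0,1]$. We then call $g$ the *profile*, and write
$$I(g)=\int_0^1u^{m/2-1}g(u)\,du.$$
For a bounded measurable kernel $k$ supported in $[0,1]$, the statistic $U_{n,h}$ is the average of $h^{-m}k(D/h^2)$ over all pairs of $n$ samples. Hence, for $h\le1$,
$$\mathbb E\,U_{n,h}=\int_0^1k(v)\,v^{m/2-1}g(h^2v)\,dv.\tag{2}$$

The first lemma is essentially known; see O'Hara (2022, Lemma 2.1).

**Lemma 1** *Let $Z$ be a compact subset of an $m$-manifold $X$ without boundary. Let $D\ge0$ be smooth on $X\times X$ and vanish exactly on the diagonal, with positive definite transversal Hessian. Suppose $D$ has no critical point in $Z\times Z$ with $0<D\le1$. Then every smooth measure $\mu$ supported in $Z$ has a profile in $C^\infty[0,1]$. This profile depends continuously on $(D,\mu)$ in the $C^\infty$ topologies.*

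**Proof:** Use a partition of unity on $Z\times Z$. Where $0<D\le1$, take $D$ as a coordinate and integrate out the others.

Near the diagonal, Taylor's formula gives $D(x,x+y)=y^TB(x,y)y$ with $B$ smooth and positive definite. In the coordinate $z=B^{1/2}y$ we have $D=\|z\|^2$. A density $a(x,z)$ therefore contributes
$$\tfrac12\int\!\!\int_{S^{m-1}}a(x,\sqrt u\,\theta)\,d\theta\,dx$$
to the profile. This is a smooth even function of $\sqrt u$, hence smooth in $u$, with $C^r$ norm controlled by the $C^{2r}$ norm of $a$ (Whitney, 1943). All these coordinates depend continuously on $D$. □

We will correct errors on a cylinder $\mathbb{R}\times\Sigma$. For $m\ge2$, let $\Sigma\subset\mathbb{R}^m$ be a round sphere of radius greater than $1$, with uniform probability measure $d\theta$. For $m=1$, let $\Sigma$ be a point. Let $\kappa$ be the law of the squared distance on $\Sigma$.

**Lemma 2** *There is a continuous linear map $g\mapsto e$ from $C^\infty[0,1]$ to the even functions in $C^\infty[-1,1]$ such that*
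$$\kappa*\big(u^{-1/2}e(\sqrt u)\big)=u^{m/2-1}g(u)\quad\text{on }(0,1].$$
*If $g(0)=0$, then $e(0)=0$.*

**Proof:** For $m=1$ take $e(t)=g(t^2)$. For $m\ge2$ put $\mathcal S_\alpha=u^{\alpha-1}C^\infty[0,1]$ and $y_\alpha=u^{\alpha-1}/\Gamma(\alpha)$, where $\alpha>0$. Rescaling the integration variable shows that convolution maps $\mathcal S_\alpha\times\mathcal S_\beta$ continuously into $\mathcal S_{\alpha+\beta}$. It multiplies the leading coefficients, up to a positive constant.

Convolution with $y_1$ is an isomorphism $\mathcal S_\alpha\to\mathcal S_{\alpha+1}$, with inverse $d/du$. Since $y_{1/2}*y_{1/2}=y_1$, convolution with $y_{1/2}$ is an isomorphism $\mathcal S_\alpha\to\mathcal S_{\alpha+1/2}$, with inverse $\phi\mapsto(y_{1/2}*\phi)'$. Thus convolution with $y_\beta$, where $\beta=(m-1)/2$, is an isomorphism $\mathcal S_\alpha\to\mathcal S_{\alpha+\beta}$.

If $\Sigma$ has radius $r_0$, the density of $\kappa$ is proportional to $(u(4r_0^2-u))^{\beta-1}$. Hence $\kappa=c(y_\beta+y_\beta*a)$ on $[0,1]$, with $c>0$ and $a$ smooth. The Volterra equation $\tilde a+a+a*\tilde a=0$ has a smooth solution. The operator $\phi\mapsto\phi+\tilde a*\phi$ inverts $\phi\mapsto\phi+a*\phi$ on $\mathcal S_{1/2}$. So convolution with $\kappa$ is an isomorphism $\mathcal S_{1/2}\to\mathcal S_{m/2}$. Comparing leading coefficients gives the last claim. □

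We write $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi x}dx$ and use the following factorization theorem, which is also due to Krein.

**Theorem 1 (Boas & Kac, 1945)** *Let $A$ be continuous and supported in $[-2,2]$, with $\hat A\ge0$. Then $A(t)=\int r(x+t)\overline{r(x)}\,dx$ for a complex-valued $r\in L^2(\mathbb{R})$ supported in $[-1,1]$.*

We can now state the two results.

**Theorem 2** *Let $M$ be a closed connected manifold of dimension $m\ge1$, and let $F:[0,1]\to\mathbb{R}$. The following are equivalent.*

*(a) For some $d$ there is a pair $(i,P)$ satisfying Assumption 1, with no double normal of length at most $1$, such that $C=F$ on $[0,1]$.*

*(b) $F(s)=\int_0^{s^2}u^{m/2-1}g(u)\,du$ for a strictly positive $g\in C^\infty[0,1]$, and $F(1)<1$.*

**Theorem 3** *Let $(i,P)$ satisfy Assumption 1, with $d\ge m+2$ or $(m,d)=(1,2)$. Let $g\in C^\infty[0,1]$ with $g(0)=1$, and let $\epsilon>0$. Then there is a pair $(i',P')$ satisfying Assumption 1 in the same $\mathbb{R}^d$, with*
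$$\sup\|i-i'\|<\epsilon,\qquad\|P-P'\|_{TV}<\epsilon,$$
*whose correlation integral equals $c\int_0^{s^2}u^{m/2-1}g(u)\,du$ for some $c>0$ and all sufficiently small $s$.*

The implication (a)⇒(b) is short. The profile is smooth by Lemma 1. A diameter is a double normal, so the diameter exceeds $1$. Thus $F(1)<1$, and $D$ takes every value in $[0,1]$. The formulas in the proof of Lemma 1 then give $g>0$. The remaining assertions are proved in the next section.

## 3. The Construction

### 3.1. First Step: Approximating the profile

A *patch* is the graph of a smooth compactly supported map $\mathbb{R}^m\to\mathbb{R}^{d'}$ with no double normal of length at most $1$, together with a smooth compactly supported nonnegative measure on it. Finitely many patches can be merged into one by translating their supports far apart in $\mathbb{R}^m$. Their profiles then add, and so do their masses.

Our patches imitate
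$$D_\eta(x,y)=\eta\log(1+\|x-y\|^2),$$
which is a squared Hilbert space distance by Schoenberg (1938). Suppose the image of $\mu\otimes\mu$ under $x-y$ is $A(\|z\|^2)\,dz$. A change of variables shows that the profile of $(D_\eta,\mu)$ is
$$c_m\eta^{-m/2}\frac{A(v)}{A_*(v)},\qquad v=e^{u/\eta}-1,\qquad A_*(v)=\frac1{1+v}\Big(\frac{\log(1+v)}v\Big)^{m/2-1},\tag{3}$$
where $c_m=\pi^{m/2}/\Gamma(m/2)$.

**Lemma 3** *Let $\mu$ be a mixture, of finite mass, of centered isotropic Gaussians with variances in a compact subset of $(0,\infty)$. Then (3) is a $C^\infty$ limit of profiles of patches of mass at most $\mu(\mathbb{R}^m)$.*

**Proof:** Multiplying $\mu$ by a wide radial cutoff changes (3) arbitrarily little in $C^\infty$. We may therefore work with a compactly supported measure. For $\sigma>0$ let
$$\Psi(v)=\eta\int_\sigma^\infty(1-e^{-\lambda v})e^{-\lambda}\frac{d\lambda}\lambda,\qquad \nu=\frac\eta2\int_\sigma^\infty N(0,2\lambda\,\mathrm{Id})\,e^{-\lambda}\frac{d\lambda}\lambda.$$
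As $\sigma\to0$, the function $\sigma^2v+\Psi(v)$ tends to $\eta\log(1+v)$ locally in $C^\infty$. Fix a small $\sigma$.

The measure $\nu$ has finite mass $K$ and finite moments. So $J(x)=e^{\mathrm i\langle\cdot,x\rangle}$ is a smooth map into $L^2(\nu)$, regarded as a real Hilbert space. It satisfies $\|J\|^2=K$ and $\|J(x)-J(y)\|^2=\Psi(\|x-y\|^2)$.

Take a smooth compactly supported $\alpha:\mathbb{R}^m\to[0,1]$, equal to $1$ near the support of $\mu$, with $\|\nabla\alpha\|\le\iota$. The map $x\mapsto(\sigma x,\alpha(x)J(x))$ has squared distance
$$D=\sigma^2\|x-y\|^2+\alpha(x)\alpha(y)\Psi(\|x-y\|^2)+K(\alpha(x)-\alpha(y))^2.$$
Since $\Psi'\ge0$ and $\Psi(t^2)\le\eta|t|$, for small $\iota$ we have
$$\langle\nabla_yD,y-x\rangle\ge(2\sigma^2-\eta\iota-2K\iota^2)\|x-y\|^2\ge\sigma^2\|x-y\|^2.$$

Now project $\alpha J$ onto the span of finitely many vectors of an orthonormal basis. These projections converge in $C^\infty$, because each derivative of $\alpha J$ has compact range. If the discarded part is $\ell$-Lipschitz, the left side above changes by at most $2\ell^2\|x-y\|^2$. Sufficiently accurate projections thus give graphs without double normals. Lemma 1 gives convergence of the profiles. □

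**Proposition 1** *Let $g\in C^\infty[0,1]$ be strictly positive, and let $b>\sqrt{I(g)}$. Then $g$ is a $C^\infty$ limit of profiles of patches of mass $b$.*

**Proof:** A flat patch with density $L^{-m}\psi(x/L)$ has fixed mass and profile $O(L^{-m})$ in $C^\infty$. It is therefore enough to use mass at most $b$. Fix $n\ge1$. By Lemma 3, it suffices to approximate $g$ in $C^{2n-1}$ by a finite sum of profiles (3) whose masses sum to at most $b$.

*(a) The behavior at zero.* The positive functions
$$a_1(v)=\frac v{\log(1+v)}=\int_0^1(1+v)^t\,dt,\qquad a_2(v)=\frac{(1+v)\log(1+v)}v=\int_0^1\frac{1+v}{1+tv}\,dt$$
have completely monotone derivatives. Their nonpositive powers are therefore completely monotone. We have $A_*=a_1^{1-m/2}(1+v)^{-1}$ for $m\ge2$, and $A_*=a_2^{-1/2}(1+v)^{-1/2}$ for $m=1$. By Bernstein's theorem,
$$A_*(v)=\int e^{-\lambda v}\,d\nu_*(\lambda)$$
for a positive measure $\nu_*$ on $[0,\infty)$. Its moments are finite because $A_*$ is smooth at $0$. Its support is infinite because $A_*$ tends to zero more slowly than any exponential.

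Let $\vartheta_0=(w_j,\lambda_j)_{j\le n}$ be the weights and nodes of Gaussian quadrature for $\nu_*$. All are positive, and the nodes are distinct. The Hermite interpolation error of $\lambda\mapsto e^{-\lambda v}$ at these nodes is
$$\frac{v^{2n}e^{-\lambda'v}}{(2n)!}\prod_j(\lambda-\lambda_j)^2$$
for some $\lambda'\ge0$. Integrating it shows that $v^{-2n}\big(A_*(v)-\sum_jw_je^{-\lambda_jv}\big)$ extends to a positive continuous function on $[0,\infty)$.

For $\vartheta=(w_j,\lambda_j)$ near $\vartheta_0$, put
$$\Gamma_\vartheta(t)=\frac{\sum_jw_je^{-\lambda_jv}}{A_*(v)},\qquad v=e^t-1.$$
Then $(1-\Gamma_{\vartheta_0}(t))/t^{2n}$ is positive and continuous on $[0,\infty)$. The first $2n$ Taylor coefficients of $\Gamma_\vartheta$ at zero are an invertible linear function of the moments $\sum_jw_j\lambda_j^r$, $0\le r<2n$. By the confluent Vandermonde determinant, these moments are local coordinates for $\vartheta$. So for small $\eta$ there is $\vartheta(\eta)\to\vartheta_0$ such that $\Gamma_{\vartheta(\eta)}(t)$ and $g(\eta t)/g(0)$ share their first $2n$ Taylor coefficients.

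Choose $t_0$ such that $\Gamma_\vartheta(t)<\min g/g(0)$ for all $t\ge t_0$ and all $\vartheta$ near $\vartheta_0$. Uniformly on $[0,t_0]$,
$$t^{-2n}\Big(\frac{g(\eta t)}{g(0)}-\Gamma_{\vartheta(\eta)}(t)\Big)\longrightarrow t^{-2n}\big(1-\Gamma_{\vartheta_0}(t)\big)>0.$$
Hence, for small $\eta$,
$$g_1(u):=g(u)-g(0)\Gamma_{\vartheta(\eta)}(u/\eta)$$
is $u^{2n}$ times a smooth positive function on $[0,1]$. By (3), the subtracted term is the sum of the profiles of $n$ Gaussians, each of mass $O(\eta^{m/4})$. Fix $\eta$ so that their total mass is below $(b-\sqrt{I(g)})/2$.

*(b) The remaining scales.* Let $\beta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $a>0$, define on $[0,1]$
$$\Lambda(u)=\beta(u/a)\Big(\int_0^uv^{m/2-1}g_1(v)\,dv\Big)^{1/2},\qquad g_2=u^{1-m/2}(\Lambda^2)'.$$
The $r$-th derivative of $g_2-g_1$ is $O(a^{2n-r})$, so $g_2\to g_1$ in $C^{2n-1}$ as $a\to0$. Fix $a$.

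Since $\Lambda'(1)>0$, we can extend $\Lambda'$ to a smooth nonnegative function supported in $[a,2]$, with integral as close as we like to $\Lambda(1)\le\sqrt{I(g)}$. The measures
$$\mu_\gamma=\int N(0,e^{t/\gamma}\mathrm{Id})\,\Lambda'(t)\,dt$$
then fit within the remaining mass. We claim that the profile of $(D_\gamma,\mu_\gamma)$ tends to $g_2$ in $C^\infty[0,1]$ as $\gamma\to0$.

On $[0,a/2]$, use (3). Here $A$ is a mixture of the functions $(2\pi V)^{-m/2}e^{-v/(2V)}$ with $V\ge e^{a/\gamma}\ge1+v$. Also
$$1/A_*(e^t-1)=e^{mt/2}\big((1-e^{-t})/t\big)^{m/2-1}.$$
Every derivative of the profile is thus bounded by a power of $1/\gamma$ times $e^{-ma/(4\gamma)}$. This tends to zero, and $g_2=0$ on this interval.

For $[a/2,1]$, consider $W=\gamma\log\|x-y\|^2$. Under $\mu_\gamma\otimes\mu_\gamma$ it has the representation
$$W=\gamma\log(e^{t/\gamma}+e^{t'/\gamma})+\gamma\log Z,$$
where $(t,t')$ has density $\Lambda'\otimes\Lambda'$ and $Z$ is an independent $\chi^2_m$ variable. Its distribution converges weakly to that of $\max(t,t')$, whose density is $(\Lambda^2)'$.

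Shifting $t$ and $t'$ together shifts $W$ by the same amount. So the $r$-th derivative of the distribution of $W$ has total variation at most $\|(\partial_t+\partial_{t'})^r(\Lambda'\otimes\Lambda')\|_1$, uniformly in $\gamma$. By Arzelà–Ascoli, the densities converge locally in $C^\infty$. Finally,
$$W=D_\gamma+\gamma\log(1-e^{-D_\gamma/\gamma}),$$
and this change of variable tends to the identity in $C^\infty[a/2,1]$. □

### 3.2. Second Step: An exact correction on a line

Let $f,q\in C_c^\infty(\mathbb{R})$ with $|f'|\le1/2$ and $q>-1$. Give the graph of $f$ the measure $(1+q)\,dx$. Its signed chord length is
$$\rho(x,y)=\operatorname{sign}(y-x)\sqrt{(y-x)^2+(f(y)-f(x))^2}.$$
This function is smooth, and $\partial_y\rho\ge1/2$. Changing variables from $y$ to $\rho$ gives a smooth even function $E_{f,q}$ such that, for every test function $\phi$,
$$\int\phi\,E_{f,q}=\iint\big[\phi(\rho)(1+q(x))(1+q(y))-\phi(y-x)\big]\,dx\,dy.\tag{4}$$
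Thus $E_{f,q}$ is the change in the density of signed distances relative to the straight uniform line.

**Proposition 2** *Let $e_n$ be even functions tending to zero in $C^\infty[-1,1]$, and let $0<\epsilon\le1/2$. For every sufficiently large $n$ there are smooth $f,q$ supported in $[0,17]$ such that*
$$|f|,|f'|,|q|\le\epsilon,\qquad\int q=0,\qquad E_{f,q}=e_n\ \text{ on }[-1,1].$$

**Proof:** Extend the $e_n$ to even functions supported in $[-2,2]$ that still tend to zero in $C^\infty$ (Seeley, 1964). Fix a smooth even $\chi:\mathbb{R}\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. We call a function *rapidly decreasing* if it is $O(|\xi|^{-r})$ for every $r$.

Fix a nonzero $\varphi\in C_c^\infty((1/2,1))$ with $|\varphi'|\le1$, and put
$$f_0(x)=\sum_{j\ge j_0}\varepsilon_j2^{-j}\varphi(2^jx),\qquad\varepsilon_j=2^{-jN_j}.$$
The integer $j_0\ge0$ and the nondecreasing positive integers $N_j\to\infty$ are chosen below. The function $f_0$ is smooth, is supported in $[0,2^{-j_0}]$, and has $|f_0'|\le1$. Moreover
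$$|f_0^{(r)}(x)|\le K_r|x|^{1-r}\qquad(r\ge0,\ x\ne0),\tag{5}$$
with constants independent of $j_0$ and $(N_j)$.

Let $Q(x,y)$ be the difference quotient of $f_0$. For $f=\sqrt\tau f_0$ with $0\le\tau\le1/4$, we have $\rho=(y-x)\sqrt{1+\tau Q^2}$. Let $Y(\tau,\xi)$ be the Fourier transform of $\chi E_{f,0}$. It is real, and $Y(0,\xi)=0$. We will show that it is negative at every frequency when $\tau>0$ is small.

*(a) The second derivative in $\tau$.* Take $\phi(t)=\chi(t)e^{-\mathrm i\xi t}$ in (4). The integrand vanishes outside $[-2,3]^2$, so we can insert a fixed smooth cutoff. This gives
$$\partial_\tau^2Y=\iint Q^4(b_0+\xi b_1+\xi^2b_2)\,e^{-\mathrm i\xi\rho}\,dx\,dy,$$
where the $b_j$ are fixed smooth functions of $(x,y,Q,\tau)$ with compact support in $(x,y)$.

For $|\xi|\ge1$ put $\varrho=|\xi|^{-2/3}$. Using a rescaled fixed cutoff, split the integral into an inner part, where $\|(x,y)\|\le\varrho$, and an outer part, where $\|(x,y)\|\ge\varrho/2$. Using a partition of unity homogeneous of degree zero, split the outer part between the cones $|x|\le2|y|$ and $|y|\le2|x|$.

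On the first cone, $|\partial_y^rQ|\le K_r'|y|^{-r}$. If $|x-y|\le|y|/2$, this follows from (5) and $Q=\int_0^1f_0'(x+t(y-x))\,dt$. Otherwise it follows by differentiating the quotient and using (5). The same kind of bound then holds for the amplitudes and for
$$\partial_y\rho=\frac{1+\tau Qf_0'(y)}{\sqrt{1+\tau Q^2}}\ge\frac12.$$
Here $|y|\ge\varrho/5$, so each integration by parts in $y$ gains a factor $(|\xi|\varrho)^{-1}=|\xi|^{-1/3}$. On the second cone, integrate by parts in $x$. Bounding the inner part directly, we obtain
$$|\partial_\tau^2Y(\tau,\xi)|\le\Omega(\xi)+K\xi^2\sup_{x\le\varrho}|f_0'(x)|^4.\tag{6}$$
The function $\Omega$ is rapidly decreasing. Neither $\Omega$ nor $K$ depends on $\tau$, $j_0$ or $(N_j)$.

*(b) The choice of amplitudes.* Put
$$B(\xi)=\int\frac{1-\chi(t)}{t^2}\cos\xi t\,dt,\qquad\Omega_1=\Omega+|B|+\sup_n|\hat e_n|.$$
Both functions are rapidly decreasing. For $|\xi|\ge1$, let $l$ be the integer with $2^l\le|\xi|<2^{l+1}$. By letting $N_j$ increase in sufficiently rare unit steps, we arrange that $N_{2j}\le N_j+1$ and that $\Omega_1(\xi)\le2^{-3lN_l}$ for large $l$. Define
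$$w(\xi)=2^{-\frac52lN_l}\quad(|\xi|\ge1),\qquad w(\xi)=1\quad(|\xi|<1).$$
Then $\Omega_1=o(w)$ at infinity. Since $\hat e_n\to0$ uniformly, it follows that
$$\sup_\xi|\hat e_n(\xi)|/w(\xi)\to0.\tag{7}$$

Only bumps with $j\ge\lfloor2l/3\rfloor$ meet $[0,\varrho]$. So the last term in (6) is at most $2^{-(8/3-o(1))lN_l}$. As $8/3>5/2$, and as $\partial_\tau^2Y$ is bounded for bounded $\xi$, we get
$$|\partial_\tau^2Y(\tau,\xi)|\le K'w(\xi)\quad\text{for all }\tau,\xi.\tag{8}$$

*(c) The first derivative in $\tau$.* Put $G(\xi)=-\partial_\tau Y(0,\xi)$ and
$$S(t)=\int(f_0(x+t)-f_0(x))^2\,dx,\qquad T(\xi)=\int_{|\zeta|>|\xi|}|\hat f_0(\zeta)|^2\,d\zeta.$$
Differentiating (4) and integrating by parts shows that $G$ is the Fourier transform of $\chi V$, where $V=(S/2t)'$. In particular, $G$ is a Schwartz function. Plancherel's theorem and the identity $(1-\cos\zeta t)/t=\int_0^{|\zeta|}\sin\xi t\,d\xi$ give
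$$V(t)=\frac1{2\pi}\int_0^\infty\xi\,T(\xi)\cos\xi t\,d\xi.$$
For $|t|\ge1$ we have $V(t)=-\|f_0\|_2^2/t^2$. Therefore
$$G(\xi)=\tfrac12|\xi|\,T(\xi)+\|f_0\|_2^2\,B(\xi).\tag{9}$$

Consider first the low frequencies. Since $|\hat f_0|^2\le2^{-j_0}\|f_0\|_2^2$, we have $T(\xi)\ge(2\pi-2^{1-j_0}|\xi|)\|f_0\|_2^2$. The function
$$\pi|\xi|+B(\xi)=\int\frac{1-\chi(t)\cos\xi t}{t^2}\,dt$$
is continuous, positive and asymptotic to $\pi|\xi|$. It is thus at least $c_0(1+|\xi|)$, where $c_0>0$ depends only on $\chi$. By (9), $G(\xi)>0$ for $|\xi|\le c_02^{j_0}$.

Now let $|\xi|\ge c_02^{j_0}$. Put $j=\lceil9l/8\rceil+1$ and $r=10N_l$. If $j_0$ is large, then $l$ is large and $j\ge j_0$. Let $\Delta$ be the backward difference operator with step $2^{-j}$. Since $f_0$ vanishes on $(-\infty,0]$, we have $\Delta^rf_0=f_0$ on $[0,2^{-j}]$. Using Plancherel's theorem and $\|f_0\|_2\le1$,
$$\|\varphi\|_2^2\,\varepsilon_j^2\,2^{-3j}\le\|\Delta^rf_0\|_2^2\le(2^{-j}|\xi|)^{2r}+4^r\,T(\xi).$$
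The left side is $2^{-(9/4+o(1))lN_l}$. The first term on the right is at most $w(\xi)$, and $4^r=2^{o(lN_l)}$. These estimates do not depend on $j_0$. As $9/4<5/2$, we conclude that $T(\xi)\ge w(\xi)$ for large $l$. Since $B=o(w)$, formula (9) gives $G(\xi)\ge w(\xi)/4$ on this whole range once $j_0$ is large enough.

Fix such a $j_0$. By continuity there is $c_1>0$ with
$$G\ge c_1w\quad\text{on }\mathbb{R}.\tag{10}$$

*(d) The density.* By (8) and (10), we can fix $0<\tau\le\epsilon^2$ such that
$$|Y(\tau,\cdot)+\tau G|\le\tfrac12\tau G,\qquad\frac1{2\pi}\int\sqrt{2\tau G}\le\epsilon.$$
Put $f=\sqrt\tau f_0$ and $A_n=e_n-\chi E_{f,0}$. By (7) and (10), we have $0\le\hat A_n\le2\tau G$ for large $n$.

Theorem 1 gives a root $r_1+\mathrm ir_2$ of $A_n$, with $r_1,r_2$ real and supported in $[-1,1]$. Its Fourier transform has modulus $\hat A_n^{1/2}$, so the root is smooth and bounded by $\epsilon$. Set
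$$q(x)=2^{-1/2}\big[r_1(x-4)-r_1(x-8)+r_2(x-12)-r_2(x-16)\big].$$
Then $\int q=0$. The supports of $f$ and of the four summands are more than $1$ apart from each other. Since $A_n$ is real, (4) gives for $|t|\le1$
$$E_{f,q}(t)=E_{f,0}(t)+2\int q+\int q(x)q(x+t)\,dx=E_{f,0}(t)+A_n(t)=e_n(t).\qquad\square$$

### 3.3. Third Step: Assembling the manifold

For $m\ge2$, fix a *finger*. This is a smooth embedded hypersurface of revolution in $\mathbb{R}^{m+1}$, obtained by deforming a compact part of $\mathbb{R}^m$, which contains a piece of a round cylinder. After a sufficiently large dilation it has three properties:

- It has no double normal of length at most $1$.
- It contains a cylinder $[-5,25]\times\Sigma$, with $\Sigma$ as in Lemma 2.
- All its points within distance $2$ of $[0,20]\times\Sigma$ lie on this cylinder.

For $m=1$, the finger is a straight line.

**Proof of Theorem 2, (b)⇒(a):** Fix a smooth $\psi\ge0$ supported in $(-5,25)$ and equal to $1$ on $[-3,23]$. Give the cylinder the measure $\mu_T=\delta\psi(x)\,dx\,d\theta$. Its profile is $\delta^2g_T$ for a fixed smooth $g_T\ge0$. Since $I(g)<1$, we can fix $\delta>0$ such that
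$$g-\delta^2g_T>0,\qquad b:=1-\delta\int\psi>\sqrt{I(g)}.$$
By Proposition 1, there are patches with measures $\mu_n$ of mass $b$ whose profiles tend to $g-\delta^2g_T$.

Take an embedding of $M$ that is flat near one point. For each $n$, dilate it by a large factor. In the middle of the flat region insert the $n$-th patch and the finger, far from each other, using new ambient coordinates for their normal directions. Call the resulting embedding $i_n$.

If the dilation is large enough, every pair at distance at most $1$ lies, together with neighborhoods of its two points, in the dilated manifold, in the patch, or in the finger. Hence $i_n$ has no double normal of length at most $1$. The third property of the finger also holds in all of $i_n(M)$.

Let $\omega_n$ be a smooth measure on $M$ of mass $b$ whose density vanishes exactly on $[-2,22]\times\Sigma$. For $0<t_n<1$,
$$P_n=\mu_T+(1-t_n)\mu_n+t_n\omega_n$$
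is a probability measure with a smooth positive density. By Lemma 1, its profile $g_n$ tends to $g$ in $C^\infty[0,1]$ if $t_n\to0$ fast enough.

Apply Lemma 2 to $\delta^{-2}(g-g_n)$. The constant $\delta$ and the sphere $\Sigma$ do not depend on $n$, so the resulting even functions $e_n$ tend to zero. Take a large $n$, and take $f,q$ from Proposition 2 with $\epsilon=1/2$. Append to $i_n$ a coordinate equal to $f(x)$ on the cylinder and to zero elsewhere. Multiply the measure on the cylinder by $1+q(x)$. Since $\int q=0$, the new pair satisfies Assumption 1.

No distance has decreased. So every affected pair at distance at most $1$ lies in $[-1,18]\times\Sigma$, where the old measure was $\delta\,dx\,d\theta$. There the new squared distance is $\rho^2+\|\theta-\theta'\|^2$, which has no critical value in $(0,1]$. The law of the squared distance on $[0,1]$ therefore changes by
$$\delta^2\,\kappa*\big(u^{-1/2}e_n(\sqrt u)\big)=u^{m/2-1}(g-g_n).$$
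The new profile is exactly $g$. □

**Proof of Theorem 3:** Choose a small ambient ball that meets $i(M)$ in a disc of small probability. Inside it, flatten the manifold near a point and insert a shrunken finger. Redistribute the mass of the disc, smoothly and positively, so that the density is constant on the cylinder. Both changes are as small as we like.

Dilate by $L\ge1$ so that the whole manifold has the three properties of the finger. This replaces the desired profile by a multiple of $\tilde g(u)=g(u/L^2)$. Let $g_0$ be the present profile, and let $\delta\,dx\,d\theta$ be the measure on the cylinder. Lemma 2, applied to $\delta^{-2}(g_0(0)\tilde g-g_0)$, gives an even function $e$ with $e(0)=0$. Thus $e_n(t)=e(t/n)$ tends to zero in $C^\infty[-1,1]$.

For large $n$, take $f,q$ from Proposition 2. Place $n$ copies of the pair $\big(f(nx)/n,\ q(nx)\big)$ in consecutive subintervals of $[0,20]$ of length $20/n$. Bend in a direction orthogonal to the affine span of the cylinder. Such a direction exists by the hypothesis on $d$. The displacement is at most $1/2$, so the manifold stays embedded, and all affected pairs at distance at most $1$ lie on the cylinder.

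For $|t|\le1/n$ the copies do not interact. Each changes the density of signed distances by $e_n(nt)/n$, so together they change it by $e(t)$. The profile therefore becomes $g_0(0)\tilde g$ on $[0,n^{-2}]$. Undo the dilation. The required closeness holds because $f$ and $q$ can be taken arbitrarily small. □

## 4. Examples

### 4.1. Exact cancellation

**Corollary 1** *Let $M$ be a closed connected $m$-manifold, $m\ge1$. Each of the following is achieved by some pair $(i,P)$ satisfying Assumption 1.*

1. *Given $0<\epsilon<1$, we have $C(s)=(1-\epsilon)s^m$ on $[0,1]$. Moreover $\mathbb E\,U_{n,h}=C_1\int_Mp^2$ for all $n\ge2$, all $0<h\le1$, and every bounded measurable kernel supported in $[0,1]$.*
2. *Given such a kernel $k\ge0$ with $\int k>0$, a number $a_0>0$, and arbitrary real $a_1,a_2,\dots$, the asymptotic expansion of $\mathbb E\,U_{n,h}$ as $h\to0$ is $\sum_ja_jh^{2j}$.*

**Proof:** For the first claim, take $g$ constant in Theorem 2. By (2), the expectation does not depend on $h$. It therefore equals its limit $C_1\int p^2$, where $C_1=\int_{\mathbb{R}^m}k(\|y\|^2)\,dy$.

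For the second claim, (2) determines the required Taylor series of $g$. Borel's lemma gives a smooth function with this series. Modify it outside a small neighborhood of zero so that $g>0$ and $I(g)<1$, and apply Theorem 2. □

By Theorem 3, exact cancellation at small scales already occurs for closed plane curves, and for every closed connected surface in $\mathbb{R}^4$.

The freedom to choose a density is essential. With $\Pi$ the second fundamental form, the Gauss equation gives
$$\tfrac12\|H\|^2-R=\|\Pi\|^2-\tfrac12\|H\|^2,$$
which is nonnegative for $m\le2$. For the uniform measure, the second term of (1) thus never vanishes on a closed curve. On a closed connected surface it vanishes only for a round sphere, as in O'Hara (2017).

### 4.2. Exact scaling with the wrong dimension

Fix any real $l>0$ and any $\delta,\epsilon\in(0,1)$. Let $\lambda$ be the measure on $[0,1]$ with distribution function $(1-\epsilon)u^{l/2}$.

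Choose a smooth $g>0$ such that $u^{m/2-1}g(u)\,du$ agrees with $\lambda$ outside a tiny neighborhood of zero and has tiny mass inside it. Then add a small combination of two fixed bumps supported in $(\delta^2/4,\delta^2)$, so that the two measures have the same mass and first moment on $[0,\delta^2]$. Theorem 2 gives, on every closed connected $m$-manifold,
$$C(s)=(1-\epsilon)s^l\quad\text{for }\delta\le s\le1.$$

The kernel $k(v)=(1-v)_+$ used by Hein and Audibert is affine on its support. Hence $h^{m-l}\,\mathbb E\,U_{n,h}$ is exactly constant for $\delta\le h\le1$. For integer $l$, this is the behavior that their algorithm reads as dimension $l$. The example does not affect consistency as $h\to0$. It shows that exact scaling over any finite number of decades does not by itself identify $m$.

### 4.3. The ambient dimension

In Theorem 2, the dimension $d$ must depend on $F$. Take a maximal $s/2$-separated set in $\mathbb{R}^d$, and let $P_a$ be the masses of the cells of its Voronoi partition. Each cell has diameter at most $s$ and lies within distance $2s$ of at most $13^d$ cells. Using $2P_aP_b\le P_a^2+P_b^2$, we obtain
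$$C(2s)\le13^d\sum_aP_a^2\le13^d\,C(s).$$
For $\delta\le1/2$, the previous example therefore needs $d\ge l/\log_213$.

### 4.4. Closed curves

For curves, the restriction $F(1)<1$ remains necessary even if double normals are allowed.

**Proposition 3** *Under Assumption 1 with $m=1$, the function $C$ is not Lipschitz. In particular, it cannot agree on $[0,1]$ with a smooth $F$ that has $F(1)=1$.*

**Proof:** For small $c>0$, the set $\{D\ge c\}\subset M\times M$ is an annulus, and $\nabla D$ points inward along its boundary. Suppose all critical points in it were nondegenerate extrema. By the Poincaré–Hopf theorem their number would be zero, although $D$ attains its maximum.

So there is a saddle or a degenerate critical point, with some value $u_0>0$. Near a saddle, the set $\{|D-u_0|\le t\}$ has area at least $c't\log(1/t)$. Near a degenerate point, $|D-u_0|\le K(a^2+|b|^3)$ in suitable coordinates $(a,b)$, so this area is at least $c't^{5/6}$. Since $p>0$, either bound excludes a Lipschitz $C$. □

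## 5. Discussion

Below the shortest double normal, the only constraints on a correlation integral are those in Theorem 2(b). This remains true when the manifold is fixed up to diffeomorphism. The expansion (1) can be continued to all even orders, but its coefficients satisfy no universal identity or inequality beyond positivity of the first. The compensation suggested by Hein and Audibert can be exact in every dimension.

The curvature and the derivatives of the density in our examples depend on the target function, and we give no bounds for them. There is thus no conflict with guarantees that assume a known reach, such as those of Grillet and Souto (2022). We leave open which functions occur for the uniform measure, and which occur on the full range up to the diameter.
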